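# Limits of Sparse Cutting-planes for Sparse MILPs in Original and Extended Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Molinaro and Wang bounded the strength of sparse cutting-planes in terms of the interaction graph of a mixed integer linear program (MILP) and the list of supports allowed for the cuts. We determine how far these bounds can be improved. For every graph and every list covering its nodes, we find the exact worst-case ratio for packing problems and for covering problems. For connected graphs we also find it for maximization problems with an arbitrary matrix and non-negative variables and objective. The packing bound is always tight, while the other two can be improved by unbounded factors.

Our main result is that these ratios survive very large reformulations, provided the reformulation is chosen before the objective. For a fixed graph, list and $\epsilon>0$, there are $\gamma>0$ and 0/1 feasible sets in arbitrarily many variables $n$ with the following property. One may add any $2^{\gamma n}$ new variables, all cuts in the extended space whose slack depends only on one allowed support, and arbitrary linear or semidefinite constraints of total size $2^{\gamma n^{2/5}}$. Some objective still has a ratio no better than the worst case minus $\epsilon$. For packing, the examples are stable set problems.

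## 1 Introduction

### 1.1 Motivation and goal

Solvers favor sparse cuts, and decomposition methods rely on cuts that involve one subproblem at a time. Dey, Molinaro and Wang [7] measured the cost of this restriction. They split an MILP into blocks, record in a graph $G$ which blocks interact, and fix a list $\mathcal V$ of sets of blocks on which cuts may be supported. They then bound the gap left by all such cuts using only $G$ and $\mathcal V$. Our goal is to find out whether better guarantees are possible. There are three natural ways to look for them.

*Can the analysis be sharpened?* The tight examples in [7] concern stars, cycles and cliques, with lists of single nodes or of edges. They do not determine the answer for other graphs and lists.

*Can new variables help?* Cuts on different supports interact only through the variables they share. One can strengthen this interaction by introducing nonlinear functions of those variables. Cifuentes, Dey and Xu [5] show that all monomials in the shared binary variables close the gap of a tree-structured problem. They also bound the gap left by monomials of limited degree. Angulo and Dey [1] prove that several specific families of functions need exponentially many members to close the gap exactly, even on instances where one tailored function suffices. This leaves open whether a moderate number of functions, tailored to the constraints, can always improve the ratios of [7].

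*Can some dense cuts help?* Dey, Iroume and Molinaro [6] give a polytope that remains poorly approximated in Hausdorff distance when exponentially many dense cuts are added to the sparse ones. Their result is in the original space and has no block structure.

Known lower bounds for extended formulations do not answer these questions. Weakly exponential bounds for approximate linear formulations are proved in [13, 4], and superpolynomial semidefinite bounds in [14]. The recent paper [9] obtains exponential bounds of both kinds. These results count every constraint. In our setting sparse cuts are free, and the integer hull of a single block may already need an exponentially large formulation.

### 1.2 The nature of the results

We consider the three problem classes of [7]. The parameters in the table are defined in Section 2.

| Class | Upper bound in [7] | Exact worst-case ratio |
|---|---|---|
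| Packing | fractional mixed chromatic number $\eta$ | $\eta$ |
| Covering | mixed chromatic number | $\kappa$, at most the clique number |
| Arbitrary matrix, $G$ connected | $\lvert V\rvert+1-D_{\mathcal V}$ | fractional covering number $\tau$ |

The two new upper bounds have short proofs. The main work is in the lower bounds, which hold even when new variables and dense constraints are used together, within the limits stated in the abstract. The number $2^{\gamma n}$ of new variables is in general best possible up to the value of $\gamma$. As usual for extended formulations, the relaxation may depend on the constraints but not on the objective. The lower bounds of [1] allow dependence on the objective but restrict the functions, so the two results are incomparable.

All our examples come from one sparse linear system over $\mathbb F_2$, whose equations are divided among the blocks by additive secret sharing. The objective selects the right-hand side. The equations of any allowed set of blocks are linearly independent, while those of any other set are typically far from solvable. We then show that a single linear functional is almost non-negative on every certificate the relaxation can produce.

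Several tools are borrowed.

- Sparse parity systems as hard instances go back to Grigoriev [12] and Schoenebeck [16].
- The passage from relaxations to factorizations is due to Yannakakis [18].
- Our functional is an instance of pseudo-calibration [2], which was applied to extended formulations in [4].
- For dense constraints, we take the idea of relying on bounded independence from [9], and that of approximating semidefinite factors by low-degree squares from [14]. We claim no improvement over [9] when all constraints are counted.
- The stable set encoding is that of Feige et al. [10], amplified with dispersers as in Zuckerman [19].

Section 2 gives the definitions and results, Section 3 contains concluding remarks, and Section 4 contains the proofs.

## 2 Main results

### 2.1 Notation and basic definitions

All MILPs have rational data, non-negative variables, an objective $c\ge0$ and a finite optimal value $z^I$. We write $P$ for the feasible set and $P^I$ for its convex hull. Following [7], each instance comes with an *interaction graph* $G=(V,E)$ and sets of variables $J_v$, $v\in V$.

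- In a *packing problem* we maximize $c^\top x$ subject to $Ax\le b$, with $A,b\ge0$. The sets $J_v$ partition the columns. Two nodes $u,v$ are adjacent when some row has non-zero entries in both $J_u$ and $J_v$.
- A *problem with arbitrary matrix* is the same, without the sign conditions on $A$ and $b$.
- In a *covering problem* we minimize $c^\top x$ subject to $Ax\ge b$, with $A,b\ge 0$ and possibly upper bounds on the variables. The rows are partitioned into blocks, and $J_v$ is the set of variables occurring in block $v$. Two nodes $u,v$ are adjacent when $J_u\cap J_v\neq\emptyset$.

**Definition 1 (Pattern).** A *pattern* is a graph $G=(V,E)$ with a list $\mathcal V\subseteq 2^V$ that covers $V$. We assume $V\notin\mathcal V$, since otherwise all cuts are available. A set of nodes is *allowed* if it is contained in a member of $\mathcal V$, and *forbidden* otherwise.

Put $J_S=\bigcup_{v\in S}J_v$. The *sparse closure* is the linear relaxation together with all valid inequalities supported on some $J_S$, $S\in\mathcal V$. Its optimal value is $z^{\mathcal V}$.

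Now let $P\subseteq\{0,1\}^n$. New variables are given by an arbitrary map $\phi:P\to\mathbb R^D$. A constraint in $\mathbb R^{n+D}$ is *valid* if it holds at all the *lifted points* $(x,\phi(x))$, $x\in P$. A valid linear inequality is *local on* $J\subseteq[n]$ if its slack at $(x,\phi(x))$ is determined by $x|_J$.

For example, a valid inequality is local on $J$ if it involves only $x|_J$ and new variables that are functions of $x|_J$. Valid equations have zero slack, so they are local on every set.

**Definition 2 (Lifted relaxation).** A *lifted relaxation of order* $(s,R)$ consists of a map $\phi$ with $D\le2^s$ and a set $Q\subseteq\mathbb R^{n+D}$ defined by:

1. any number of valid inequalities, each local on some $J_S$ with $S\in\mathcal V$;
2. any number of valid inequalities, each local on some set of at most $s$ variables;
3. one valid linear matrix inequality $\mathcal A(x,y)\succeq0$ with at most $R$ rows.

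We write $z^Q$ for the optimal value of $c^\top x$ over $Q$.

A diagonal matrix in item 3 gives $R$ arbitrary dense cuts.

**Example 3 (Two-stage stochastic problem).** Take $k\ge2$ scenarios. For packing and arbitrary matrices, $G$ is a star with $k$ leaves and $\mathcal V=E$. For covering, $G$ is complete on $k$ nodes and $\mathcal V$ consists of the singletons. In the covering case we assume that every first-stage variable occurs in every scenario.

Give each scenario its own copy of the first-stage variables $x^0$, and dualize the requirement that all copies agree in $x^0$ and in $\phi(x^0)$. By Geoffrion's theorem [11], the Lagrangian bound is the optimum over the intersection of the lifted integer hulls of the scenarios. This is a lifted relaxation using only item 1. The monomial hierarchy of [5] is a special case.

**Definition 4 (Persistent gap).** Fix a pattern and a class of 0/1 programs. A number $\theta\ge1$ is a *persistent gap* if for every $\epsilon\in(0,1)$ there is $\gamma>0$ with the following property. For arbitrarily large $n$, the class contains a constraint system in $n$ variables with interaction graph $G$ such that, for every lifted relaxation of order
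$$\big(\gamma n,\ 2^{\gamma n^{2/5}}\big),$$
some objective $c\geq 0$ satisfies $z^I>0$ and
$$z^Q\ge(\theta-\epsilon)\,z^I\ \text{ (maximization)},\qquad z^I\ge(\theta-\epsilon)\,z^Q\ \text{ (minimization)}.$$

In our examples, every constraint is an equation, has at most two variables, or is supported on one $J_v$. Thus the sparse closure is itself a lifted relaxation, and it can be added to any other at no cost.

### 2.2 Packing problems

Call $U\subseteq V$ *mixed stable* if every connected component of $G[U]$ is allowed. These are the sets of nodes covered by the mixed stable sets of [7]. By linear programming duality, the fractional mixed chromatic number is
$$\eta=\max\{w(V): w\ge0,\ w(U)\le1\text{ for every mixed stable }U\}.$$
It is proved in [7] that $z^{\mathcal V}\le\eta\,z^I$ for every packing problem with the given pattern.

**Theorem 5.** *For every pattern, $\eta$ is a persistent gap for weighted stable set problems in the edge formulation. In particular, the supremum of $z^{\mathcal V}/z^I$ over packing problems with this pattern equals $\eta$.*

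For instance, the ratio $\eta$ remains when one combines all block-sparse cuts, all monomials of degree at most $\gamma' n$, and $\gamma' n$ rounds of the Sherali–Adams hierarchy, for a small $\gamma'>0$ depending on the pattern and on $\epsilon$.

### 2.3 Covering problems

For a partition $\Pi$ of $V$ and a clique $K$, let $\Pi(K)$ be the number of parts meeting $K$. Define
$$\kappa=\min_{\mu}\ \max_{K}\ \mathbb E_{\Pi\sim\mu}\,\Pi(K).$$
Here $\mu$ ranges over probability distributions on partitions of $V$ into allowed sets, and $K$ ranges over the maximal cliques of $G$.

**Theorem 6.** *Fix a pattern.*

1. *Every covering problem with this pattern satisfies $z^I\le\kappa\,z^{\mathcal V}$.*
2. *The number $\kappa$ is a persistent gap for weighted set covering problems, with the number of rows allowed to be exponential in $n$.*

*In particular, the supremum of $z^I/z^{\mathcal V}$ equals $\kappa$.*

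The bound in [7] is the least number of mixed stable sets covering $V$. This is at least $\kappa$, because a clique meets at most one component of each mixed stable set. For the list of singletons, that bound is the chromatic number, whereas $\kappa$ is the clique number. On triangle-free graphs with an edge, the true ratio is therefore $2$, although the chromatic number is unbounded.

### 2.4 Problems with an arbitrary matrix

Define the fractional covering number of the list by
$$\tau=\min\Big\{\sum_{S\in\mathcal V}\lambda_S:\ \lambda\ge0,\ \sum_{S\ni v}\lambda_S\ge1\text{ for all }v\in V\Big\}.$$

**Theorem 7.** *Fix a pattern with $G$ connected.*

1. *Every problem with arbitrary matrix and this pattern satisfies $z^{\mathcal V}\le\tau\,z^I$.*
2. *The number $\tau$ is a persistent gap for 0/1 programs with $O(n^2)$ set packing and set partitioning constraints.*

*In particular, the supremum of $z^{\mathcal V}/z^I$ equals $\tau$.*

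The bound in [7] is $|V|+1-D_{\mathcal V}$, where $D_{\mathcal V}$ is the largest average set size in a sublist covering $V$. For a cycle with the list of its edges, Theorem 7 replaces $|V|-1$ by $|V|/2$. For the list of all $m$-subsets, it replaces $|V|+1-m$ by $|V|/m$.

In Example 3 we have $\eta=2-1/k$ by [7], and $\kappa=\tau=k$. The three theorems therefore give the following.

**Corollary 8 (Two-stage stochastic problems).** *Fix $k\ge2$ and $\epsilon\in(0,1)$. In each class there are $\gamma>0$ and two-stage 0/1 feasible sets, with $k$ scenarios and arbitrarily many variables $n$, with the following property. For any $2^{\gamma n}$ functions of the first-stage variables, some objective makes the Lagrangian bound of Example 3 differ from $z^I$ by a factor of at least*

- *$2-1/k-\epsilon$ for packing problems;*
- *$k-\epsilon$ for covering problems and for problems with arbitrary matrix.*

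By [5, Theorem 2], the at most $2^n$ monomials in the first-stage variables close the gap for every objective. So in the worst case, improving the ratio by $\epsilon$ and eliminating the gap both take $2^{\Theta(n)}$ functions.

## 3 Conclusions

The numbers $\eta$, $\kappa$ and, for connected graphs, $\tau$ are the best data-independent guarantees for sparse cuts. No choice of subexponentially many new variables improves them for all objectives.

The order of quantifiers is necessary: once $c$ is known, one dense cut parallel to $c$ closes the gap. Our results therefore do not rule out methods that design new variables for a particular objective.

We leave two questions open. Can the size $2^{\gamma n^{2/5}}$ of the dense part be raised to $2^{\gamma n}$? And does the second part of Theorem 6 hold with polynomially many rows?

## 4 Proofs

### 4.1 Proofs of the upper bounds

Let $x^*$ belong to the sparse closure. For every allowed set $U$, the vector $x^*|_{J_U}$ satisfies all inequalities valid for the projection of $P^I$ onto $J_U$. It therefore belongs to that projection.

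*Proof of Theorem 6, part 1.* For each allowed $U$, the vector $x^*|_{J_U}$ is a convex combination of projections of feasible points. One of these projections costs at most $\sum_{j\in J_U}c_jx^*_j$. Extend it by zeros to a vector $x^U$, which satisfies the row blocks in $U$.

Let $\Pi$ be a partition into allowed sets. The coordinatewise maximum of the vectors $x^U$, $U\in\Pi$, is feasible. Hence
$$z^I\le\sum_{U\in\Pi}\sum_{j\in J_U}c_jx_j^*=\sum_jc_jx_j^*\,\Pi(K_j),\qquad K_j=\{v:j\in J_v\}.$$
Each $K_j$ is contained in a maximal clique. Averaging over an optimal distribution of $\Pi$ gives $z^I\le\kappa\,c^\top x^*$. ∎

*Proof of Theorem 7, part 1.* For $S\in\mathcal V$, the vector $x^*|_{J_S}$ extends to a point of $P^I$. Non-negativity gives $\sum_{j\in J_S}c_jx_j^*\le z^I$. Multiply by optimal weights $\lambda_S$ and add. ∎

### 4.2 A linear system attached to the pattern

Fix a pattern. Let $t$ be a large even integer and put $d=2\lfloor t/40000\rfloor$.

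**Lemma 9.** *There is a matrix $B\in\mathbb F_2^{t\times t/2}$ with at most five ones per row such that the sum of any $j\le2d$ distinct rows has at least $j$ ones.*

*Proof.* For each row, draw five columns independently and uniformly, and put a one in every column drawn. For $1\le j\le 2d\le10^{-4}t$, the probability that some $j$ rows have all their ones within $3j$ columns is at most
$$\binom tj\binom{t/2}{3j}\Big(\frac{6j}t\Big)^{5j}\le\Big(\frac{36e^4j}t\Big)^j\le5^{-j}.$$
These probabilities sum to less than one. So for some $B$, any $j\le 2d$ rows meet at least $3j$ columns. They contain at most $5j$ ones, so at least $2\cdot3j-5j=j$ columns are met exactly once. ∎

For each forbidden set $T$, note that $|T|\ge2$ and fix a node $v_T\in T$. We introduce two kinds of unknowns.

- *Public unknowns.* There is a vector $p_{T,v}\in\mathbb F_2^t$ for each $v\in T\setminus\{v_T\}$. We write $p_{T,v_T}$ for the sum of these vectors, so that $\sum_{v\in T}p_{T,v}=0$. The $i$-th entries are said to have *index* $i$.
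- *Private unknowns.* Each $v\in T$ has a vector $q_{T,v}\in\mathbb F_2^{t/2}$.

For every forbidden $T$, every $v\in T$ and every $i\in[t]$, consider the equation
$$p_{T,v}[i]+(Bq_{T,v})[i]=\beta_{T,v}[i].\tag{1}$$
It is *owned* by $v$ and has *index* $i$. Write the whole system as $\Lambda\omega=\beta$, and let $M$ be the set of equations. For $F\subseteq M$, let $\Lambda_F$ be the sum of the rows in $F$.

**Lemma 10.**

1. *If $|F|\le2d$, then $\Lambda_F$ involves at least $|F|$ unknowns. These include a private unknown of each node that owns an equation in $F$.*
2. *For $S\in\mathcal V$, the rows owned by nodes of $S$ are linearly independent.*

*Proof.* The vector $q_{T,v}$ occurs only in the equations of the pair $(T,v)$. Applying Lemma 9 to each pair proves part 1.

For part 2, fix $T$ and $i$. The linear forms $p_{T,v}[i]$, $v\in T\cap S$, are independent because $T\cap S\ne T$. Different pairs $(T,i)$ use disjoint public unknowns. ∎

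Call $\beta$ *good* if, for every forbidden $T$, the vector $\sum_{v\in T}\beta_{T,v}$ has Hamming distance more than $t/10$ from the column space of $B$. Otherwise call it *bad*. The column space has at most $2^{t/2}$ elements, and a ball of radius $t/10$ has at most $2^{0.47t}$. So for uniform $\beta$,
$$\Pr[\beta\text{ is bad}]\le2^{|V|-0.03t}.\tag{2}$$

Suppose that each node $v$ of a set $T$ has its own assignment $\omega^v$ of the unknowns. Call an index $i$ *clean for $T$* if these assignments agree on the public unknowns of index $i$, and each $\omega^v$ satisfies the equations of index $i$ owned by $v$.

**Lemma 11.** *If $\beta$ is good and at most $t/10$ indices are not clean for $T$, then $T$ is allowed.*

*Proof.* Suppose $T$ is forbidden. Let $q$ be the sum over $v\in T$ of the value of $q_{T,v}$ in $\omega^v$. At a clean index $i$, adding (1) over $v\in T$ gives $(Bq)[i]=\sum_{v\in T}\beta_{T,v}[i]$. This contradicts the goodness of $\beta$. ∎

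### 4.3 Low-degree approximation of semidefinite functions

The two lemmas of this subsection are needed only for item 3 of Definition 2.

For $F\subseteq M$, let $\chi_F(\beta)=(-1)^{\sum_{e\in F}\beta_e}$. A function on $\mathbb F_2^M$ has *degree at most $m$* if it is a linear combination of the $\chi_F$ with $|F|\le m$. For $\zeta\in\mathbb C$, define the noise operator by $\mathsf N_\zeta\chi_F=\zeta^{|F|}\chi_F$. When $\zeta\in[0,1]$, it is an average of translations.

Expectations and norms use the uniform probability measure. For a matrix-valued function, $\|Y\|_2^2$ is the expected squared Frobenius norm.

The next lemma is a case of the heat-smoothing estimates of Mendel and Naor [15] and of Eskenazis and Ivanisvili [8]. It uses a complex domain found by Weissler [17]. We include a proof.

**Lemma 12.** *Let $g:\mathbb F_2^M\to[-1,1]$, let $0<\sigma<1$, and let $m$ be a positive integer. There is a real function $g'$ of degree at most $m$ with*
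$$\|\mathsf N_\sigma g-g'\|_4\le\exp\Big(-2m\Big(\frac{1-\sigma}{1+\sigma}\Big)^{3/2}\Big).$$

*Proof.* Let $\mathcal D$ be the set of numbers $\zeta=(1-u)/(1+u)$ with $u\ne0$ and $|\arg u|<\pi/3$. For such $\zeta$ we have $|\zeta|<1$ and
$$|1-\zeta^2|=\frac{4|u|}{|1+u|^2}\le\frac{8\operatorname{Re}u}{|1+u|^2}=2(1-|\zeta|^2).$$
For complex $a,b$ and $\xi=\bar ab$,
$$\tfrac12\big(|a+b|^4+|a-b|^4\big)=|a|^4+|b|^4+4|\xi|^2+2\operatorname{Re}(\xi^2).$$
Replacing $b$ by $\zeta b$ decreases this by at least $\big(4(1-|\zeta|^2)-2|1-\zeta^2|\big)|\xi|^2\ge0$. Applying this to one coordinate at a time shows that $\mathsf N_\zeta$ is a contraction on complex $L^4$ for every $\zeta\in\mathcal D$.

By duality, the $L^4$ distance from $\mathsf N_\sigma g$ to the real functions of degree at most $m$ equals $\mathbb E[h\,\mathsf N_\sigma g]$, for some $h$ orthogonal to those functions with $\|h\|_{4/3}\le1$. The polynomial $\Phi(\zeta)=\mathbb E[h\,\mathsf N_\zeta g]$ is bounded by $1$ on $\mathcal D$ and vanishes to order greater than $m$ at $0$.

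The map $\zeta\mapsto(1-u^{3/2})/(1+u^{3/2})$ takes $\mathcal D$ conformally onto the unit disc and fixes $0$. With $u=(1-\sigma)/(1+\sigma)$, the Schwarz lemma gives
$$|\Phi(\sigma)|\le\Big(\frac{1-u^{3/2}}{1+u^{3/2}}\Big)^m\le e^{-2mu^{3/2}}.\qquad∎$$

From now on $\rho\in(0,1)$ is a constant independent of $t$, and
$$\vartheta=\exp\Big(-\Big(\frac{1-\rho}4\Big)^{3/2}d^{2/5}\Big).$$

**Lemma 13.** *Let $Y$ map $\mathbb F_2^M$ to symmetric $R\times R$ matrices, with $0\preceq Y\preceq\mathrm{Id}$. There is a matrix-valued function $Z$ of degree at most $d$, positive semidefinite at every point, such that $\|\mathsf N_\rho Y-Z\|_2\le5R^2\vartheta$.*

*Proof.* Put $r=\lceil d^{2/5}\rceil$ and $\sigma=\rho^{1/r}$. Starting from $Y_0=Y$, define
$$X_i=\mathsf N_\sigma Y_{i-1},\qquad Y_i=4(X_i-X_i^2)\qquad(i=1,\dots,r).$$
By induction, all these matrices lie between $0$ and $\mathrm{Id}$. Iterating the identity $\mathsf N_\sigma Y_{i-1}=X_i^2+Y_i/4$ gives
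$$\mathsf N_\rho Y=\sum_{i=1}^r4^{1-i}\,\mathsf N_\sigma^{\,r-i}(X_i^2)+4^{-r}Y_r.$$

Since $1-\rho\le r(1-\sigma)$, we have
$$\frac{1-\sigma}{1+\sigma}\ge\frac{1-\rho}{2r}\ge\frac{1-\rho}{4d^{2/5}}.$$
Apply Lemma 12 with $m=d/2$ to the entries of $Y_{i-1}$. This gives a symmetric $Z_i$ of degree at most $d/2$ such that each entry of $\Delta_i=Z_i-X_i$ has $L^4$ norm at most $\vartheta$. From $Z_i^2-X_i^2=X_i\Delta_i+\Delta_iX_i+\Delta_i^2$ we get
$$\|Z_i^2-X_i^2\|_2\le2R\vartheta+R^2\vartheta^2\le3R^2\vartheta.$$

Set $Z=\sum_{i=1}^r4^{1-i}\,\mathsf N_\sigma^{\,r-i}(Z_i^2)$. It has degree at most $d$ and is positive semidefinite everywhere. Its distance from $\mathsf N_\rho Y$ is at most $4R^2\vartheta+4^{-r}\sqrt R\le5R^2\vartheta$. ∎

### 4.4 A lower bound for all lifted relaxations

Let $\beta$ and $\omega$ be independent and uniform. For a real function $H(\beta,\omega)$, define
$$\mathcal L(H)=\sum_{F\subseteq M,\ |F|\le d}\rho^{|F|}\;\mathbb E\big[H(\beta,\omega)\,\chi_F(\beta+\Lambda\omega)\big].$$
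Note that $\mathcal L(1)=1$. The *rank* of $H$ is its rank as a matrix with rows $\beta$ and columns $\omega$.

**Lemma 14.**

1. *If $H$ has rank at most $m$, then $|\mathcal L(H)|\le\sqrt m\,\|H\|_2$.*
2. *Let $S\in\mathcal V$. Suppose that $0\le H\le1$, that $H$ has rank at most $m$, and that $H$ does not depend on the private unknowns of nodes outside $S$. Then $\mathcal L(H)\ge-\rho^d\sqrt m$.*
3. *If $H\ge0$ depends on $\omega$ only through a set of at most $d/2$ unknowns, then $\mathcal L(H)\ge0$.*
4. *If $H=\langle Y(\beta),W(\omega)\rangle\le1$ with positive semidefinite $R\times R$ matrices $Y(\beta)$ and $W(\omega)$, then $\mathcal L(H)\ge-5R^3\vartheta$.*

*Proof.* We begin with a general estimate. Let $\mathcal F$ be a family of subsets of $M$ on which $F\mapsto\Lambda_F$ is injective, and let $|\lambda_F|\le\lambda$ for $F\in\mathcal F$. If $H$ has rank at most $m$, then
$$\Big|\sum_{F\in\mathcal F}\lambda_F\,\mathbb E\big[H\,\chi_F(\beta)\chi_F(\Lambda\omega)\big]\Big|\le\lambda\sqrt m\,\|H\|_2.\tag{3}$$
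Indeed, both $\{\chi_F(\beta)\}_{F\in\mathcal F}$ and $\{\chi_F(\Lambda\omega)\}_{F\in\mathcal F}$ are orthonormal. For $H=g(\beta)h(\omega)$, the Cauchy–Schwarz and Bessel inequalities give the bound $\lambda\|g\|_2\|h\|_2$. In general, use a singular value decomposition, whose singular values sum to at most $\sqrt m\,\|H\|_2$.

*Part 1.* By Lemma 10(1), the map $F\mapsto\Lambda_F$ is injective on sets of size at most $d$. Apply (3).

*Part 2.* Let $M_S$ be the set of equations owned by nodes of $S$. If $|F|\le d$ and $F\not\subseteq M_S$, then $\Lambda_F$ involves an unknown on which $H$ does not depend, so the term of $F$ vanishes. Therefore
$$\mathcal L(H)=\mathbb E\Big[H\prod_{e\in M_S}\big(1+\rho\,\chi_{\{e\}}(\beta+\Lambda\omega)\big)\Big]-\sum_{F\subseteq M_S,\ |F|>d}\rho^{|F|}\,\mathbb E\big[H\,\chi_F(\beta+\Lambda\omega)\big].$$
The first term is non-negative. By Lemma 10(2), estimate (3) applies to the second with $\lambda=\rho^d$.

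*Part 3.* Let $O$ be the given set of unknowns. The only terms that can be non-zero come from the family $\mathcal F$ of sets $F$ with $|F|\le d$ and $\Lambda_F$ supported in $O$. By Lemma 10(1), these sets have size at most $d/2$. Hence $\mathcal F$ is closed under symmetric difference.

The sum $g=\sum_{F\in\mathcal F}\chi_F$ of a group of characters is non-negative. So $\mathcal L(H)=\mathbb E[H\cdot(\mathsf N_\rho g)(\beta+\Lambda\omega)]\ge0$.

*Part 4.* We may assume $H\neq0$. We first rescale the factors, in the spirit of [3]. Compress all matrices to the span of the ranges of the $W(\omega)$. This preserves $H$ and does not increase $R$.

Let $\bar W\succ0$ have maximum determinant in the convex hull of the $W(\omega)$. Replace $W$ by $\bar W^{-1/2}W\bar W^{-1/2}$ and $Y$ by $\bar W^{1/2}Y\bar W^{1/2}$, so that $\bar W$ becomes $\mathrm{Id}$. First-order optimality of the determinant gives $\operatorname{tr}W(\omega)\le R$. Also $\operatorname{tr}Y(\beta)=\langle Y(\beta),\mathrm{Id}\rangle$ is an average of values of $H$, so $0\preceq Y\preceq\mathrm{Id}$.

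Let $\tilde Y$ be the part of $\mathsf N_\rho Y$ of degree at most $d$. By the definition of $\mathcal L$,
$$\mathcal L(H)=\mathbb E_\omega\big\langle\tilde Y(\Lambda\omega),W(\omega)\big\rangle.$$
Take $Z$ from Lemma 13. The function $\tilde Y-Z$ is an orthogonal projection of $\mathsf N_\rho Y-Z$, so its norm is at most $5R^2\vartheta$. It has the same norm when evaluated at $\Lambda\omega$, because the functions $\chi_F(\Lambda\omega)$ with $|F|\le d$ are orthonormal.

Finally, $\langle Z(\Lambda\omega),W(\omega)\rangle\ge0$, and $W(\omega)$ has Frobenius norm at most $R$. The Cauchy–Schwarz inequality completes the proof. ∎

**Proposition 15.** *Fix the pattern, $\rho$ and a constant $C\ge1$. There is $\gamma>0$ such that the following holds as $t\to\infty$. Let $P\subseteq\{0,1\}^n$ with $n\le Ct$. Suppose we are given a point $X(\omega)\in P$ for each $\omega$ and a vector $c^\beta\in\mathbb R^n$ for each $\beta$. Put $f(\beta,\omega)=(c^\beta)^\top X(\omega)$ and assume:*

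1. *each coordinate of $X(\omega)$ depends on at most $C$ unknowns;*
2. *$X(\omega)|_{J_v}$ depends only on the public unknowns and the private unknowns of $v$;*
3. *$|f|\le C$ and $|\mathcal L(f)|\le C$.*

*Then every lifted relaxation $Q$ of order $(\gamma n,2^{\gamma n^{2/5}})$ satisfies*
$$\max_{\beta\ \mathrm{good}}\ \sup_{(x,y)\in Q}(c^\beta)^\top x\ \ge\ \mathcal L(f)-o(1),$$
*where the error term does not depend on $Q$.*

*Proof.* Shrinking $Q$ only lowers the left side. We may therefore assume that $Q$ includes all inequalities of items 1 and 2 of Definition 2. Since $P$ is finite, the valid inequalities local on a given set form a polyhedral cone, so finitely many of them suffice. They include the equations of the affine hull of the lifted points.

Let $\bar{\mathcal A}$ be the value of $\mathcal A$ at the average of the lifted points. A vector in the kernel of $\bar{\mathcal A}$ is in the kernel of $\mathcal A$ at every lifted point, and hence on their affine hull. So we may compress $\mathcal A$ to the range of $\bar{\mathcal A}$ without changing $Q$. The matrix inequality then either disappears or holds strictly at a point of $Q$.

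Let $\alpha$ be the left side of the claim. If $\alpha>C$ we are done, so assume $|\alpha|\le C$. For each good $\beta$, apply Slater's theorem to the matrix inequality and then linear programming duality to the remaining constraints. This gives an identity on $P$:
$$\alpha-(c^\beta)^\top x=\sum_{S\in\mathcal V}h_S^\beta(x)+\sum_{|J|\le\gamma n}g_J^\beta(x)+\big\langle Y(\beta),\mathcal A(x,\phi(x))\big\rangle.\tag{4}$$
Here $Y(\beta)\succeq0$, and $h_S^\beta$ and $g_J^\beta$ are slacks of valid inequalities local on $J_S$ and on $J$, respectively. A non-negative constant is absorbed in $g_\emptyset^\beta$.

For bad $\beta$, define all terms on the right side to be zero. Now substitute $x=X(\omega)$. Every term on the right lies in $[0,2C]$, and we apply Lemma 14 to each.

- The function $h_S^\beta(X(\omega))$ has rank at most $n+D+1$. By hypothesis 2, part 2 applies.
- The function $g_J^\beta(X(\omega))$ depends on at most $C^2\gamma t$ unknowns. For small $\gamma$, part 3 applies.
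- Part 4 applies to the last term.
- The two sides of (4) now differ by $(\alpha-f)\mathbf 1[\beta\text{ bad}]$, which has rank at most $n+1$. We bound it by part 1.

Altogether,
$$\alpha-\mathcal L(f)\ge-2C\Big(|\mathcal V|\,\rho^d\sqrt{n+D+1}+5R^3\vartheta+\sqrt{(n+1)\Pr[\beta\text{ is bad}]}\Big).$$
We have $d=\Theta(t)$, $D\le2^{\gamma Ct}$ and $R\le2^{\gamma(Ct)^{2/5}}$. By (2) and the definition of $\vartheta$, the right side tends to zero if $\gamma$ is small enough. ∎

### 4.5 The variables of the examples

Fix $0<\delta\le1/(20|V|^2)$. In each proof below, $\delta$ is chosen small in terms of $\epsilon$ and the pattern, and then $t$ is taken large.

**Lemma 16.** *There are non-empty sets $\Gamma_1,\dots,\Gamma_t\subseteq[t]$ of size at most $\lceil2/\delta^2\rceil$ such that the union of any $\delta t$ or more of them misses fewer than $\delta t$ indices.*

*Proof.* Form each set from $\lceil2/\delta^2\rceil$ independent uniform samples. A given collection of at least $\delta t$ sets avoids a given set of at least $\delta t$ indices with probability at most $(1-\delta)^{2t/\delta}\le e^{-2t}$. There are at most $4^t$ such pairs, and $4<e^2$. ∎

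Let $O_j$ be the set of public unknowns with index in $\Gamma_j$. It is non-empty because $V$ is forbidden. Let $M_{v,j}$ be the set of equations owned by $v$ with index in $\Gamma_j$. Let $O_{v,j}$ consist of $O_j$ and the private unknowns occurring in $M_{v,j}$. The sizes of $M_{v,j}$ and $O_{v,j}$ are bounded by a constant $\ell$ independent of $t$. We set $\rho=1-\delta/\ell$.

A *view* of $v$ is a triple $(v,j,a)$ with $j\in[t]$ and $a\in\mathbb F_2^{O_{v,j}}$. For a given $\beta$, the view is *accepted* if $a$ satisfies the equations in $M_{v,j}$, and *rejected* otherwise. There are $\Theta(t)$ views.

Let $\pi_{v,j}(\beta,\omega)$ be the indicator that $(v,j,\omega|_{O_{v,j}})$ is accepted. Then
$$\pi_{v,j}=\prod_{e\in M_{v,j}}\frac{1+\chi_{\{e\}}(\beta+\Lambda\omega)}2 .$$
The vector $\beta+\Lambda\omega$ is uniform, so for $d\ge\ell$ we get
$$\mathcal L(\pi_{v,j})=\Big(\frac{1+\rho}2\Big)^{|M_{v,j}|}\in[1-\delta,1].\tag{5}$$

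### 4.6 Proof of Theorem 5

**The instance.** There is one variable for each view, and $J_v$ consists of the views of $v$. Two views $(u,i,a)$ and $(v,j,a')$ *conflict* if both of the following hold:

- $u=v$ or $uv\in E$;
- $a$ and $a'$ disagree on a common unknown.

Let $P$ be the set of incidence vectors of stable sets of this conflict graph, with one inequality per conflict. Since $O_j\neq\emptyset$, the interaction graph is exactly $G$. The constraints do not depend on $\beta$.

Let $w$ be a rational optimal solution in the definition of $\eta$. The objective $c^\beta$ gives weight $w_v/t$ to the accepted views of $v$, and weight zero to the rejected ones.

**The relaxation.** Let $X(\omega)$ select the views that are restrictions of $\omega$. This is a stable set, and
$$f=\sum_v\frac{w_v}t\sum_j\pi_{v,j}.$$
The hypotheses of Proposition 15 hold. By (5), every lifted relaxation of the stated order has $z^Q\ge(1-\delta)\eta-o(1)$ for some good $\beta$. In particular $c^\beta\ne0$, so $z^I>0$.

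**The integer optimum.** Fix a good $\beta$ and a stable set. The selected views of a node $v$ are mutually consistent. So there is at most one for each $j$, and they extend to an assignment $\omega^v$.

Call $v$ *heavy* if at least $\delta t$ of its selected views are accepted. Say that $v$ *covers* the index $i$ if $i\in\Gamma_j$ for some selected accepted view $(v,j,a)$. By Lemma 16, a heavy node fails to cover fewer than $\delta t$ indices.

Let $T$ be a connected component of the subgraph induced by the heavy nodes. An index covered by all nodes of $T$ is clean for $T$, because the conflict constraints force agreement along the edges of $G[T]$. So fewer than $|V|\delta t\le t/10$ indices are not clean, and $T$ is allowed by Lemma 11.

The heavy nodes therefore form a mixed stable set and contribute at most $1$ to the objective. The other nodes contribute at most $\delta\eta$. We obtain
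$$\frac{z^Q}{z^I}\ge\frac{(1-\delta)\eta-o(1)}{1+\delta\eta},$$
which exceeds $\eta-\epsilon$ for small $\delta$ and large $t$. ∎

### 4.7 Proof of the second part of Theorem 6

By the minimax theorem, there is a rational probability vector $(w_K)$ on the maximal cliques such that
$$\sum_Kw_K\,\Pi(K)\ge\kappa\quad\text{for every partition }\Pi\text{ into allowed sets}.\tag{6}$$

**The instance.** There is a binary variable for each view. There is also a binary variable $x_{K,j,a}$ for each maximal clique $K$, each $j\in[t]$ and each $a\in\mathbb F_2^{O_j}$. Let $J_v$ consist of the views of $v$ and the variables $x_{K,j,a}$ with $v\in K$. Let $X(\omega)$ set to one exactly those variables whose label $a$ is a restriction of $\omega$.

Row block $v$ contains the inequality $\sum_{e\in J}x_e\ge1$ for every $J\subseteq J_v$ that meets the support of every $X(\omega)$. A 0/1 vector $x$ satisfies this block if and only if
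$$x|_{J_v}\ge X(\omega)|_{J_v}\quad\text{for some }\omega.\tag{7}$$
Indeed, (7) clearly suffices. If (7) fails, the zero set of $x$ in $J_v$ gives a violated row.

The set $J=J_v$ gives a row, so the variables occurring in block $v$ are exactly those of $J_v$. Two blocks share a variable exactly when their nodes lie in a common clique. Hence the interaction graph is $G$.

In the objective $c^\beta$, the variable $x_{K,j,a}$ costs $w_K/t$. A rejected view costs $2|V|/t$, and an accepted view is free.

**The relaxation.** Every $X(\omega)$ is feasible, and
$$f=1+\frac{2|V|}t\sum_{v,j}(1-\pi_{v,j}).$$
Apply Proposition 15 to the vectors $-c^\beta$. By (5), some good $\beta$ has $z^Q\le1+2|V|^2\delta+o(1)$.

**The integer optimum.** Fix a good $\beta$ and a feasible $x$. We show that $x$ costs at least $(1-|V|^2\delta)\kappa$. Since $\kappa\le|V|$, we may assume that it costs less than $|V|$.

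For each $v$, choose $\omega^v$ as in (7). Fewer than $t/2$ of the $t$ views of $v$ given by $\omega^v$ are rejected. By Lemma 16, $\omega^v$ violates equations owned by $v$ at fewer than $\delta t$ indices.

*Link* two nodes $u,v$ if $\omega^u$ and $\omega^v$ agree on $O_j$ for at least $\delta t$ values of $j$. By Lemma 16, linked nodes disagree on public unknowns at fewer than $\delta t$ indices. Let $\Pi$ be the partition of $V$ into components of the link graph. Using a spanning tree of a component, we see that fewer than $2|V|\delta t\le t/10$ indices are not clean for it. By Lemma 11, every part of $\Pi$ is allowed.

Nodes in different parts are not linked. So for all but at most $|V|^2\delta t$ values of $j$, any two nodes in different parts have different restrictions to $O_j$. For each such $j$ and each $K$, condition (7) forces at least $\Pi(K)$ of the variables $x_{K,j,a}$ to equal one. By (6), the cost of $x$ is at least $(1-|V|^2\delta)\kappa$.

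Taking $\delta$ small and $t$ large gives $z^I>0$ and $z^I\ge(\kappa-\epsilon)z^Q$. ∎

When $G$ is complete, its only maximal clique is $V$. The instance is then a two-stage problem with first-stage variables $x_{V,j,a}$, as Corollary 8 requires.

### 4.8 Proof of the second part of Theorem 7

Take the constraints of Section 4.6 and add the equation $\sum_ax_{v,j,a}=1$ for every $v$ and $j$. The interaction graph is unchanged, and every $X(\omega)$ remains feasible.

By duality, there is a rational $w\ge0$ with $w(V)=\tau$ and $w(S)\le1$ for all $S\in\mathcal V$. Define $c^\beta$ from this $w$ as in Section 4.6. Proposition 15 and (5) give a good $\beta$ with $z^Q\ge(1-\delta)\tau-o(1)$. Here $z^I>0$, because $c^\beta\neq0$ and every view is selected by some $X(\omega)$.

Consider a feasible point, and define the assignments $\omega^v$ and the heavy nodes as before. Every node now selects a view for every $j$. Since $G$ is connected, all the $\omega^v$ agree on $\bigcup_jO_j$.

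An index covered by all heavy nodes is therefore clean for the whole set of heavy nodes. Fewer than $|V|\delta t\le t/10$ indices fail to be so covered, so this set is allowed by Lemma 11. It follows that $z^I\le1+\delta\tau$. Taking $\delta$ small and $t$ large gives $z^Q\ge(\tau-\epsilon)z^I$. ∎
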